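\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb,mathtools,enumerate,esint}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\vsf}{\mathsf{v}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\ou}{\bar{\mathsf{u}}}
\newcommand{\ov}{\bar{\mathsf{v}}}
\newcommand{\oz}{\bar{\mathsf{z}}}
\newcommand{\op}{\bar{\mathsf{p}}}
\newcommand{\uin}{\mathsf{u}_{\mathrm{in}}}
\newcommand{\Zad}{\mathsf{Z}_{\mathrm{ad}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\noindent\framebox{#1}\ }
\DeclareMathOperator{\proj}{proj}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

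\title{Space-time fractional optimal control with vanishing regularization: regularity and a sharp threshold for switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the tracking problem for $\partial_t^\gamma\usf+\calL^s\usf=\fsf+\zsf$, $s,\gamma\in(0,1]$, with constant control bounds and a regularization parameter $\mu$ that is small or zero. The nature of the optimal control changes when $m=\max\{\gamma,2s\}$ crosses $1/2$. Suppose that zero is an admissible control and that the data are Lipschitz in time and $H^1_0$ in space. If $m<1$, the optimal controls are bounded in $H^{1-m}$ away from the initial and final times, uniformly in $\mu\ge0$. For $\mu=0$, bang-bang switching can occur if and only if $m>1/2$. If $\gamma<1/2$ and $s\le1/4$, the classical source condition always holds, and the regularization error of the state has exact order $\mu$ unless the limit control is constant. For the Laplacian and all $s,\gamma\in(0,1]$, under a mild smoothness assumption on the data, we prove a uniform global bound for the controls in some $H^\sigma$, $\sigma>0$, and an algebraic regularization rate. These two exponents are not explicit. No assumption is made on the structure of the solution.
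\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this work is the regularity of optimal controls for space-time fractional diffusion when the cost of the control is small or absent. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded, connected Lipschitz domain and $Q=\Omega\times(0,T)$. For $s,\gamma\in(0,1]$, a target $\usf_d$ and $\mu\ge0$, we minimize
\begin{equation}
\label{J}
 J_\mu(\usf,\zsf)=\frac12\|\usf-\usf_d\|_{L^2(Q)}^2+\frac\mu2\|\zsf\|^2_{L^2(Q)}
\end{equation}
subject to the \emph{state equation}
\begin{equation}
\label{state}
 \partial_t^\gamma\usf+\calL^s\usf=\fsf+\zsf\ \text{ in }Q,\qquad \usf(0)=\uin\ \text{ in }\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}
\label{cc}
 \zsf\in\Zad=\{w\in L^2(Q):\ \asf\le w\le\bsf\text{ a.e.}\},
\end{equation}
where $\asf<\bsf$ are constants. Here $\partial_t^\gamma$ is the Caputo derivative and $\calL^s$ is the spectral power of $\calL w=-\mathrm{div}(A\nabla w)+cw$ with homogeneous Dirichlet conditions. The matrix $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. We denote the optimal control, state and adjoint state by $\oz_\mu$, $\ou_\mu$ and $\op_\mu$.

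For $\mu>0$ this problem was introduced by Antil, Ot\'arola and Salgado \cite{AOS}. For $\gamma=1$ they proved that $\oz_\mu\in H^1(Q)$, and on this they based error estimates for a fully discrete scheme. Regularity and error estimates for $\gamma<1$ and $s=1$ were later obtained in \cite{JLZ,WLX}. In these works the control inherits its regularity from the adjoint state through the formula
\begin{equation}
\label{proj}
 \oz_\mu=\proj_{[\asf,\bsf]}(-\op_\mu/\mu).
\end{equation}
Each use of \eqref{proj} costs a factor $1/\mu$. The results therefore say nothing about the pure tracking problem $\mu=0$, or about the error made by regularizing it.

The existing estimates for that error rest on hypotheses about the unknown solution. The first is the \emph{source condition} \cite[\S5.4]{EHN}
\begin{equation}
\label{source}
 \oz_0=\proj_{[\asf,\bsf]}(\bS^*w)\quad\text{for some }w\in L^2(Q),
\end{equation}
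where $\bS$ is the linear control to state map. The second is the \emph{measure condition} $|\{|\op_0|\le\varepsilon\}|\le C\varepsilon^\kappa$, which forces $\oz_0$ to be bang-bang \cite{DH}. The two can be combined \cite{vD,WW}. For classical equations \eqref{source} is regarded as unlikely to hold; see \cite[\S3]{vD}. The regularity of bang-bang controls for certain local elliptic problems has recently been studied in \cite{BCM,FMP}. In our problem singular regions, where $\op_0=0$, cannot be excluded.

We make assumptions on the data only, and use one of the following two sets:
\begin{gather}
\label{D1}
 \asf\le0\le\bsf,\quad \uin\in H^1_0(\Omega),\quad
 \fsf,\usf_d\in W^{1,\infty}(0,T;L^2(\Omega))\cap L^\infty(0,T;H_0^1(\Omega));\\
\label{D2}
 \begin{gathered}
 \calL=-\Delta,\quad \uin\in L^2(\Omega),\quad\text{and, for some }\epsilon>0,\\
 \fsf\in H^\epsilon(Q),\quad
 \usf_d\in H^{\gamma+\epsilon}(0,T;L^2(\Omega))\cap L^2(0,T;H^{2s+\epsilon}(\Omega)).
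 \end{gathered}
\end{gather}
We say that a control \emph{switches} if there is a connected open subset of $Q$ on which it takes only the values $\asf$ and $\bsf$, each on a set of positive measure. With
\[
 m=\max\{\gamma,2s\},
\]
our results are the following.
\begin{enumerate}[(i)]
\item Assume \eqref{D1} and $m<1$. Then $\oz_\mu$ is bounded in $H^{1-m}(\Omega\times I)$ for every $I\Subset(0,T)$, uniformly in $\mu\ge0$ (Theorem~\ref{th:local}).
\item There are data satisfying \eqref{D1} for which $\oz_0$ switches if and only if $m>1/2$ (Theorem~\ref{th:threshold}). For $m\le1/2$ and such data, the measure condition thus fails unless $\oz_0$ is constant.
\item Assume \eqref{D1}, $\gamma<1/2$ and $s\le1/4$. Then \eqref{source} holds and $\|\oz_\mu-\oz_0\|_{L^2(Q)}\le C\mu^{1/2}$. Moreover, $\|\ou_\mu-\ou_0\|_{L^2(Q)}$ has exact order $\mu$ unless $\oz_0$ is constant (Theorem~\ref{th:source} and Corollary~\ref{co:exact}). For $m>1/2$, \eqref{source} can fail.
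\item Assume \eqref{D2} and let $s,\gamma\in(0,1]$ be arbitrary. There is $\sigma>0$ such that $\|\oz_\mu\|_{H^\sigma(Q)}\le C$ and $\|\oz_\mu-\oz_0\|_{L^2(Q)}\le C\mu^\sigma$ for $0\le\mu\le1$ (Theorem~\ref{th:all}).
\end{enumerate}
Below the threshold, then, the two standard hypotheses exchange their usual roles. Statement (iv) includes the heat equation. It is false for $\epsilon=0$, since any $\zsf\in\Zad$ is optimal for $\mu=0$, $\fsf=-\zsf$, $\uin=0$, $\usf_d=0$. The exponent in (iv) comes from a compactness argument, and we do not claim that the exponent in (i) is optimal.

Let $\calA=\partial_t^\gamma+\calL^s$. For $\mu=0$, eliminating the state leaves a two-phase obstacle problem for $\op_0$ with the operator $\calA\calA^*$. The closest result to (ii) that we know is due to Allen, Lindgren and Petrosyan \cite{ALP}, who showed that the two phases separate when the operator is a fractional Laplacian of order at most one. Their tools are not available here: $\calA\calA^*$ has order larger than two if $s>1/2$, and if $\gamma<1$ it contains a mixed space-time term that obstructs comparison arguments.

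For (i)--(iii) we instead differentiate the optimality system and use the monotone relation between control and adjoint state. For (iv) we show that the adjoint state vanishes identically on any ball where the control is \emph{weakly} close to an inactive constant. This has to be done relative to the distance of that constant from the bounds, since in a nonlocal problem the values of a singular control are not known beforehand. The square root of this distance, integrated over the region where the adjoint state does not vanish, then decays geometrically from scale to scale. The argument borrows from the energy method for dead cores in higher order equations \cite{Bernis}, De Giorgi's iteration, porosity arguments for free boundaries \cite{KKPS} and Campanato's comparison technique.

The paper is organized as follows. Section~\ref{sec:prelim} collects facts about the state equation and the optimality conditions. Section~\ref{sec:small} proves (i)--(iii). Section~\ref{sec:model} treats a problem on the whole space, from which (iv) is deduced in section~\ref{sec:all}. Section~\ref{sec:approx} gives a consequence for approximation.

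\section{Notation and preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$ on the domain of the argument. Thus $\|w(t)\|$ is a norm in $L^2(\Omega)$. The constant hidden in $a\lesssim b$ never depends on $\mu$. Outside section~\ref{sec:model} it may depend on the data.

Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $\calL$, and let $\HH^r$ be the domain of $\calL^{r/2}$. Then $\HH^1=H_0^1(\Omega)$, and $\HH^r\hookrightarrow H^r(\Omega)$ for $0\le r\le1$, with equality if $r<1/2$. The semigroup $e^{-r\calL}$ preserves positivity and contracts $L^\infty(\Omega)$.

\subsection{The state equation}
On $\R$, let $\partial^\gamma$ be the Fourier multiplier $(i\omega)^\gamma$ and $\bar\partial^\gamma$ its adjoint. Away from the origin the kernel of $\partial^\gamma$ is $t_+^{-1-\gamma}/\Gamma(-\gamma)$, which is zero if $\gamma=1$. Since
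\begin{equation}
\label{symbol}
 |(i\omega)^\gamma+\lambda|^2\ge|\omega|^{2\gamma}+\lambda^2,\qquad\lambda\ge0,
\end{equation}
the operators $\calA=\partial^\gamma+\calL^s$ and $\calA^*=\bar\partial^\gamma+\calL^s$ are isomorphisms from
\[
 \mathbb D=H^\gamma(\R;L^2(\Omega))\cap L^2(\R;\HH^{2s})
\]
onto $L^2(\R;L^2(\Omega))$. The inverse of $\calA$ is convolution with a family $E(t)$ of self-adjoint operators. It vanishes for $t<0$, and $\|E(t)\|+t\|E'(t)\|\lesssim t^{\gamma-1}$ in operator norm for $t>0$; see \cite[Chapter 6]{Jin}. Consequently
\begin{equation}
\label{E}
 \int_\R\|E(r+h)-E(r)\|\,|r|^\beta\diff r\lesssim|h|^{\gamma+\beta},\qquad0\le\beta<1-\gamma.
\end{equation}

For $w\in L^2(Q)$, extended by zero, set $\bS w=(\calA^{-1}w)|_Q$. Then $\bS^*w=((\calA^*)^{-1}w)|_Q$, and this is not affected if $w$ is given other values for $t<0$. The solution of \eqref{state} is $\usf=\bS\zsf+\usf^\circ$, where
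\begin{equation}
\label{free}
 \usf^\circ=\bS\fsf+\sum_ke_k(t)(\uin,\varphi_k)\varphi_k .
\end{equation}
The Mittag-Leffler functions $e_k(t)=E_{\gamma,1}(-\lambda_k^st^\gamma)$ are positive and decreasing, and $e_k(t)\lesssim(1+\lambda_k^st^\gamma)^{-1}$ \cite[Chapter 3]{Jin}. We put
\[
 \vsf_d=\usf_d-\usf^\circ,\qquad\ov_\mu=\calA^{-1}\oz_\mu ,
\]
so that $\ov_\mu$ is defined for all $t\in\R$ and $\ou_\mu-\usf_d=\ov_\mu-\vsf_d$ in $Q$.

\subsection{Optimality conditions}
Since $\bS$ is injective, the reduced cost is strictly convex, and \eqref{J}--\eqref{cc} has a unique solution for every $\mu\ge0$. With $\op_\mu=\bS^*(\ou_\mu-\usf_d)$, it is characterized by
\begin{equation}
\label{vi}
 (\op_\mu+\mu\oz_\mu,\zsf-\oz_\mu)\ge0\qquad\forall\zsf\in\Zad .
\end{equation}
For $\mu>0$ this is \eqref{proj}, while for $\mu=0$ it reads
\begin{equation}
\label{sign}
 \oz_0=\asf\ \text{ where }\op_0>0,\qquad\oz_0=\bsf\ \text{ where }\op_0<0 .
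\end{equation}
In both cases $\oz_\mu$ and $\op_\mu$ are related by a nonincreasing graph. Adding the inequalities \eqref{vi} for $\mu$ and for $0$ gives the standard estimate
\begin{equation}
\label{tikh}
 \|\ou_\mu-\ou_0\|^2+\mu\|\oz_\mu-\oz_0\|^2\le\mu(\oz_0,\oz_0-\oz_\mu).
\end{equation}

\section{The fractional control problem: small orders}
\label{sec:small}

In this section we abbreviate $H^r(I;L^2(\Omega))$ to $H^r(I)$. If $m<1$, then \eqref{D1} implies
\begin{equation}
\label{vd}
 \vsf_d\in L^2(0,T;\HH^1),\qquad\|\vsf_d'(t)\|\lesssim t^{\gamma-1},\qquad\|\calL^s\vsf_d(t)\|\lesssim1 .
\end{equation}
The first property follows from \eqref{free}, and the second from $(\usf^\circ)'=E(t)(\fsf(0)-\calL^s\uin)+\bS\fsf'$. This formula also shows that $\partial_t^\gamma\usf^\circ=\fsf-\calL^s\usf^\circ$ is bounded in $L^2(\Omega)$, which gives the third.

\subsection{Regularity of the optimal control}
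In space we test with a semigroup that preserves the constraints, a device that goes back to \cite{BS}.

\begin{lemma}[space regularity]
\label{le:space}
If $\asf\le0\le\bsf$ and $\vsf_d\in L^2(0,T;\HH^1)$, then $\|\ov_\mu\|_{L^2(0,T;\HH^1)}\le\|\vsf_d\|_{L^2(0,T;\HH^1)}$ for all $\mu\ge0$.
\end{lemma}
\begin{proof}
The control $e^{-r\calL}\oz_\mu$ is admissible. The operator $N_r=r^{-1}(I-e^{-r\calL})$ is nonnegative and commutes with $\bS$. Hence \eqref{vi} gives $(\ov_\mu-\vsf_d,N_r\ov_\mu)_{L^2(Q)}\le-\mu(\oz_\mu,N_r\oz_\mu)\le0$. By the Cauchy--Schwarz inequality, $(N_r\ov_\mu,\ov_\mu)_{L^2(Q)}\le(N_r\vsf_d,\vsf_d)$. Let $r\downarrow0$.
\end{proof}

In time we need a local estimate that can be rescaled. Let $J=(-2,2)$ and, for continuous $w:\R\to L^2(\Omega)$, let $[w]=\sup_t(1+|t|)^{-1}\|w(t)-w(0)\|$.

\begin{lemma}[time regularity]
\label{le:time}
Let $\gamma<1$, let $L$ be a positive multiple of $\calL^s$, and let $\phi\in C^\infty(\bar J)$ be positive. Suppose that $v,q\in\mathbb D$ are continuous, that
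\[
 (\partial^\gamma+L)v=z,\qquad(\bar\partial^\gamma+L)q=v-F\qquad\text{in }J,
\]
and that, for $t,t'\in J$ outside a null set,
\begin{equation}
\label{mono}
 \big(z(t)-z(t'),\,q(t)/\phi(t)-q(t')/\phi(t')\big)\le0 .
\end{equation}
Then
\[
 \|v'\|_{L^2(-1,1)}\lesssim\|F'\|_{L^2(J)}+[v]+[q]+\|q-q(0)\|_{H^\gamma(J)}+\|q(0)\|+\|Lq\|_{L^2(J)},
\]
where the hidden constant depends only on $\gamma$ and $\phi$. If $\phi\equiv1$, the last two terms can be omitted.
\end{lemma}
\begin{proof}
Take $\eta,\tilde\eta\in C_0^\infty(J)$ with $\eta=1$ on $(-1,1)$ and $\tilde\eta=1$ near the support of $\eta$. Let $\delta_hw=h^{-1}(w(\cdot+h)-w)$, with $h$ small. We have
\[
 |(i\omega)^\gamma-(i\omega')^\gamma|\lesssim(1+|\omega-\omega'|)(1+|\omega'|)^{\gamma-1},
\]
so the commutator $[\partial^\gamma,\eta]$ maps $H^{r-1}(\R)$ into $H^{r-\gamma}(\R)$. Split $w-w(0)$ by means of $\tilde\eta$ and $1-\tilde\eta$. On the second part, $[\partial^\gamma,\eta]\delta_h$ has a kernel bounded by $C|\eta(t)|(1+|t'|)^{-2-\gamma}$. Therefore
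\begin{equation}
\label{commt}
 \|[\partial^\gamma,\eta]\delta_hw\|_{H^{r-\gamma}(\R)}\lesssim\|w-w(0)\|_{H^r(J)}+[w],\qquad r\in\{0,\gamma\},
\end{equation}
and the same holds for $\bar\partial^\gamma$.

Set $V=\eta\delta_hv$ and $W=\eta\phi\,\delta_h(q/\phi)=\eta\delta_hq+\rho_h\,q(\cdot+h)$. Here $\rho_h=\eta\phi\,\delta_h(1/\phi)$ is bounded in $C^1$, and is zero if $\phi\equiv1$. On $\R$ we have
\[
 (\partial^\gamma+L)V=\eta\delta_hz+G_1,\qquad(\bar\partial^\gamma+L)W=V+G_2,
\]
with $G_1=[\partial^\gamma,\eta]\delta_hv$ and $G_2=[\bar\partial^\gamma,\eta]\delta_hq-\eta\delta_hF+(\bar\partial^\gamma+L)(\rho_h\,q(\cdot+h))$. By \eqref{commt}, $\|G_1\|_{H^{-\gamma}(\R)}+\|G_2\|$ is bounded by the right hand side of the assertion.

Assumption \eqref{mono} gives $(\eta\delta_hz,W)\le0$. Since $W$ is supported in $J$, \eqref{symbol} gives $\|W\|_{H^\gamma(\R)}\lesssim\|V+G_2\|$. Thus
\[
 (V,V+G_2)=((\partial^\gamma+L)V,W)\le(G_1,W)\lesssim\|G_1\|_{H^{-\gamma}(\R)}\|V+G_2\|,
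\]
and $\|V\|\lesssim\|G_1\|_{H^{-\gamma}(\R)}+\|G_2\|$. Let $h\to0$.
\end{proof}

\begin{theorem}[regularity of $\oz_\mu$: $m<1$]
\label{th:local}
Assume \eqref{D1} and $m<1$. For every interval $I\Subset(0,T)$,
\[
 \|\ou_\mu\|_{H^1(\Omega\times I)}+\|\oz_\mu\|_{H^{1-m}(\Omega\times I)}\lesssim1\qquad\forall\mu\ge0 .
\]
\end{theorem}
\begin{proof}
Let $v=\ov_\mu$ and $q=(\calA^*)^{-1}(\one_{(0,T)}(v-\vsf_d))$. Since the controls are bounded, $v$ and $q$ are bounded in $\mathbb D$ and in $C(\R;L^2(\Omega))$, uniformly in $\mu$. By \eqref{proj} or \eqref{sign}, condition \eqref{mono} holds in $(0,T)$ with $\phi\equiv1$. Lemma~\ref{le:time}, rescaled to finitely many intervals and with $F=\vsf_d$, bounds $v$ in $H^1_{\mathrm{loc}}(0,T)$. With Lemma~\ref{le:space} this gives the estimate for the state.

Let $\eta\in C_0^\infty(0,T)$ equal one near $\bar I$. In $\Omega\times I$,
\[
 \oz_\mu=\calA(\eta v)+\partial^\gamma((1-\eta)v).
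\]
Since $|(i\omega)^\gamma+\lambda_k^s|\lesssim(|\omega|+\lambda_k^{1/2})^m$, the first term is bounded in $H^{1-m}(\R)\cap L^2(\R;\HH^{1-m})$. The second is an integral of $v|_{(0,T)}$ against a smooth kernel, so it is bounded in $C^1(\bar I;\HH^1)$.
\end{proof}

\subsection{The threshold for switching}

\begin{theorem}[switching]
\label{th:threshold}
Let $s,\gamma\in(0,1]$.
\begin{enumerate}[\rm(a)]
\item If $m\le1/2$ and \eqref{D1} holds, then $\oz_0$ is constant on every connected open subset of $Q$ on which it takes finitely many values. In particular, it does not switch.
\item If $m>1/2$, $\fsf=0$ and $\uin=0$, there is $\usf_d\in C^\infty([0,T];\mathrm{span}\{\varphi_1,\varphi_2\})$ for which $\oz_0$ switches and \eqref{source} fails.
\end{enumerate}
\end{theorem}
\begin{proof}
An integer valued function in $H^{1/2}_{\mathrm{loc}}$ of a connected open set is constant \cite[Appendix B]{BBM}. After composition with a Lipschitz function, (a) follows from Theorem~\ref{th:local}. We prove (b) in three steps. Throughout, $|w|\le1$ in $Q$.

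\step{1} \emph{If $s>1/4$, then $\nabla_x\bS^*\bS w$ is locally bounded in $Q$, uniformly in $w$.} Let $\pi_r^\beta$ be the probability measure on $[0,\infty)$ with Laplace transform $e^{-r\lambda^\beta}$. For $\beta=1$ it is the Dirac mass at $r$. For $\beta<1$ it has the density $r^{-1/\beta}\pi_1^\beta(r^{-1/\beta}t)$, where $\pi^\beta_1$ is smooth, vanishes to infinite order at $0$, and satisfies $\int(1+t)|(\pi_1^\beta)'|<\infty$ \cite{Zol}. We have $e^{-r\calL^s}=\int e^{-t\calL}\pi_r^s(\mathrm dt)$, so this operator contracts $L^\infty(\Omega)$.

The operators $V_rw=(\pi_r^\gamma*w)|_{(0,T)}$ form a semigroup. On $L^\infty$, both $V_r$ and $V_r^*$ have norm at most $\theta(r)=\pi_r^\gamma([0,T])$, which is bounded and integrable. Since $\bS=\int_0^\infty V_re^{-r\calL^s}\diff r$,
\begin{equation}
\label{SS}
 \bS^*\bS w=\int_0^\infty\!\!\int_0^\infty V_r^*V_{r'}e^{-(r+r')\calL^s}w\diff r\diff r'.
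\end{equation}
In particular $\bS w$ and $\bS^*\bS w$ are bounded. The interior gradient estimate for parabolic equations \cite{LSU} gives $|\nabla_xe^{-r\calL}w|\lesssim1+r^{-1/2}$ on compact subsets of $\Omega$. Hence $|\nabla_xe^{-r\calL^s}w|\lesssim1+r^{-1/(2s)}$ there. As $1/(2s)<2$, the differentiated integral \eqref{SS} converges.

\step{2} \emph{If $\gamma>1/2$ and $s\le1/4$, the same is true of $\partial_t\bS^*\bS w$.} Let first $\gamma<1$ and $0<t<T-d$. Write $\check\pi(t)=\pi(-t)$. We have $|\partial_tV_r^*V_{r'}w|\le\|(\pi_r^\gamma)'\|_{L^1}\lesssim r^{-1/\gamma}$. From
\[
 V_r^*V_{r'}w=\check\pi^\gamma_r*\pi^\gamma_{r'}*w-\check\pi^\gamma_r*\big(\one_{(T,\infty)}(\pi^\gamma_{r'}*w)\big)
\]
we also get $|\partial_tV_r^*V_{r'}w|\lesssim(r+r')^{-1/\gamma}+1/d$. Writing $V_{r'}=V_{r'/2}V_{r'/2}$ improves both bounds by the factor $\theta(r'/2)$. Use the first bound in \eqref{SS} for $r\ge1$ and the second for $r<1$. The integral converges because $1<1/\gamma<2$.

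If $\gamma=1$, then $\partial_t\bS^*\bS w=\calL^s\bS^*\bS w-\bS w$. This is bounded by \eqref{SS}, since $|\calL^se^{-r\calL^s}w|\le\|\partial_r\pi_r^s\|_{L^1}\lesssim1/r$.

\step{3} We choose $\psi=\chi(t)\varphi(x)$, with $\chi\in C_0^\infty(0,T)$, and a coordinate derivative $\partial$ covered by step 1 or 2, such that $\psi=0$ and $\partial\psi>0$ at some point of $Q$. In the case of step 2, take $\varphi=\varphi_1>0$ and let $\chi$ have a simple zero. In the case of step 1, the nonconstant $C^1$ function $\varphi_2/\varphi_1$ has nonzero gradient at some $x_0$, and we take $\varphi=\varphi_1(x_0)\varphi_2-\varphi_2(x_0)\varphi_1$.

There is then a closed box $K\subset Q$ on which $\partial\psi>0$, with $\psi<0$ on one of the two faces normal to $\partial$ and $\psi>0$ on the other. Set $\usf_d=-\Lambda(\calA^*\psi)|_Q$, so that $\op_0=\bS^*\bS\oz_0+\Lambda\psi$. The bounds of steps 1 and 2 do not depend on $\Lambda$. For large $\Lambda$, therefore, $\op_0$ is strictly increasing and changes sign on almost every segment that crosses $K$ in the direction of $\partial$. By \eqref{sign}, $\oz_0$ jumps from $\bsf$ to $\asf$ on these segments, so it switches. Every function in $\mathbb D$ is continuous on almost all of them, because $2s>1/2$ or $\gamma>1/2$, respectively. Hence \eqref{source} fails.
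\end{proof}

\subsection{The source condition}
To reach $t=0$ and $t=T$ we apply Lemma~\ref{le:time} at all scales. At the final time the adjoint state behaves like $(T-t)^\gamma$, whereas the scaling requires $(T-t)^{2\gamma}$. The weight $\phi$ serves to remove this leading term.

\begin{theorem}[source condition]
\label{th:source}
Assume \eqref{D1}, $\gamma<1/2$ and $s\le1/4$. Then $\ov_0\in H^\beta(-\infty,T)$ for every $\beta<1/2+\gamma$, and $\oz_0=\bS^*w$ for some $w\in L^2(Q)$.
\end{theorem}
\begin{proof}
Write $v=\ov_0$ and $y=\one_{(0,T)}(v-\vsf_d)$. By \eqref{E} and \eqref{vd}, $v$ is bounded and $\gamma$-H\"older continuous on $\R$, and so is $y$ on $(0,T)$, with values in $L^2(\Omega)$. Let $d$ be small, $t_0\in\{3d,T-3d\}$ and $J_d=(t_0-2d,t_0+2d)$. We claim that
\begin{equation}
\label{dyadic}
 \|v'\|_{L^2(t_0-d,t_0+d)}\lesssim d^{\gamma-1/2}|\log d| .
\end{equation}
We shall find $q\in\mathbb D$ and $F$ with $\calA^*q=v-F$ in $J_d$. We then apply Lemma~\ref{le:time} in the variable $(t-t_0)/d$ to $d^{-\gamma}v$, $d^{-2\gamma}q$, $d^{-\gamma}F$ and $L=d^\gamma\calL^s$. The claim follows if each rescaled term on the right hand side is $O(|\log d|)$. For $[d^{-\gamma}v]$ this is the H\"older continuity of $v$.

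\step{1} \emph{The case $t_0=3d$.} Redefine $y(t)=(1+t)_+\,y(0^+)$ for $t\le0$, and take $q=(\calA^*)^{-1}y$, $F=\vsf_d$, $\phi\equiv1$. For $t\le T/2$ and all $r\in\R$ we have $\|y(t+r)-y(t)\|\lesssim|r|^\gamma$. Since $\gamma<1-\gamma$, \eqref{E} gives
\[
 \|q(t+h)-q(t)\|=\Big\|\int_\R(E(r-h)-E(r))(y(t+r)-y(t))\diff r\Big\|\lesssim|h|^{2\gamma}
\]
for such $t$ and all $h$. This bounds the two rescaled terms that involve $q$. Finally, $\|F'\|_{L^2(J_d)}\lesssim d^{\gamma-1/2}$ by \eqref{vd}.

\step{2} \emph{The case $t_0=T-3d$.} Let $\psi_d$ be a mollifier of scale $d$ supported in $J_d$, and let $y_*=\int\psi_dy\diff t$. We have $|\bar\partial^\gamma\psi_d(t)|\lesssim(d+|t-t_0|)^{-1-\gamma}$ and
\[
 \calL^s\int\psi_dv\diff t=\int\psi_d\oz_0\diff t-\int(v-v(t_0))\,\bar\partial^\gamma\psi_d\diff t .
\]
With \eqref{vd} this gives $\|\calL^sy_*\|\lesssim|\log d|$. Let $\phi(t)=(T-t)_+^\gamma/\Gamma(1+\gamma)$, so that $\bar\partial^\gamma\phi=1$ for $t<T$. Put
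\[
 F=\vsf_d+y_*+\phi\calL^sy_*,\qquad q=(\calA^*)^{-1}(\one_{(0,T)}(v-F)).
\]
In $Q$ we have $q=\op_0-\phi y_*$, that is, $q/\phi=\op_0/\phi-y_*$. Relation \eqref{sign} involves only the sign of $\op_0$, and $y_*$ does not depend on $t$. Hence \eqref{mono} holds. After rescaling, $\phi$ is a multiple of the fixed function $(3-t)^\gamma$.

Now $\|F'\|_{L^2(J_d)}\lesssim d^{\gamma-1/2}|\log d|$, and $\|(v-F)(t)\|\lesssim(d+T-t)^\gamma|\log d|$ in $(0,T)$. The bound on $E$ yields
\[
 \|q(t)\|\lesssim(d+|T-t|)^{2\gamma}|\log d|,\qquad t\in\R .
\]
On $J_d$, the function $q$ depends only on the values of $v-F$ in $(T-5d,T)$. So \eqref{symbol} bounds the seminorm $|q|_{H^\gamma(J_d)}$ and the norm $\|\calL^sq\|_{L^2(J_d)}$ by $Cd^{\gamma+1/2}|\log d|$. These are the required bounds, and \eqref{dyadic} is proved.

\step{3} We sum \eqref{dyadic} over dyadic $d$ and use Theorem~\ref{th:local} in the interior. For small $h>0$,
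\[
 \int_{-\infty}^{T-h}\|v(t+h)-v(t)\|^2\diff t\lesssim h^{1+2\gamma}+h^2\int_h^{T-h}\|v'\|^2\diff t\lesssim h^{1+2\gamma}|\log h|^2 .
\]
This proves the first assertion, in which we may take $\beta=2\gamma$. Let $\tilde v$ be the even reflection of $v|_{(-\infty,T)}$ about $T$. By Lemma~\ref{le:space} and $4s\le1$, it belongs to $H^{2\gamma}(\R)\cap L^2(\R;\HH^{4s})$. Hence $\calA\tilde v\in\mathbb D$, and by causality $\calA\tilde v=\oz_0$ in $Q$. As $\gamma<1/2$, multiplication by $\one_{(0,T)}$ preserves $\mathbb D$, so the extension of $\oz_0$ by zero lies in $\mathbb D$. The function $w=\calA^*\oz_0$ vanishes for $t>T$, and therefore $\oz_0=\bS^*(w|_Q)$.
\end{proof}

The passage from a source condition to rates, and the saturation argument below, are classical; see \cite[\S5.4]{EHN} and \cite[Theorems 11 and 12]{vD}.

\begin{corollary}[exact regularization rate]
\label{co:exact}
In the setting of Theorem~\ref{th:source},
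\[
 \|\oz_\mu-\oz_0\|\lesssim\mu^{1/2},\qquad\|\ou_\mu-\ou_0\|\lesssim\mu .
\]
If $\oz_0$ is not constant, then $\liminf_{\mu\downarrow0}\mu^{-1}\|\ou_\mu-\ou_0\|>0$.
\end{corollary}
\begin{proof}
The right hand side of \eqref{tikh} equals $\mu(w,\ou_0-\ou_\mu)$, which gives the upper bounds. If the limit inferior is zero, then $\mu^{-1}(\op_\mu-\op_0)\to0$ in $L^2(Q)$ along a sequence. By \eqref{proj}, $\oz_0=0$ on $\{\op_0=0\}$. Thus $\oz_0$ takes only the values $\asf,0,\bsf$, and it is constant by Theorem~\ref{th:threshold}(a).
\end{proof}

\section{A problem on the whole space}
\label{sec:model}

One derivative of the state gives no information on the control when $m\ge1$, and a different argument is needed. We develop it on $\R^{n+1}$, with points $Y=(x,t)$ and frequencies $\zeta=(\xi,\omega)$. Let $\calA_0$ be the multiplier $a(\zeta)=(i\omega)^\gamma+|\xi|^{2s}$, and let $B=\calA_0\calA_0^*$, with symbol $b=|a|^2$. Set $\varrho=1+|\omega|^\gamma+|\xi|^{2s}$, and let $\X^\theta$ be the space with norm $\|\varrho^\theta\hat w\|$. Since $2s-1\le s$,
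\[
 |a(\zeta)-a(\zeta')|\lesssim(1+|\zeta-\zeta'|)^2\varrho(\zeta')^{1/2},\qquad
 \varrho(\zeta)\lesssim(1+|\zeta-\zeta'|)^2\varrho(\zeta').
\]
By Young's convolution inequality, for $\eta\in C_0^\infty(\R^{n+1})$ the maps
\begin{equation}
\label{comm}
 \eta:\X^\theta\to\X^\theta,\quad[\calA_0,\eta],\,[\calA_0^*,\eta]:\X^\theta\to\X^{\theta-1/2},\quad[B,\eta]:\X^\theta\to\X^{\theta-3/2}
\end{equation}
have norm at most $C\int(1+|\zeta|)^N|\hat\eta|$, with $N=N(\theta)$.

The aim of this section is the following result.

\begin{theorem}[regularity on the whole space]
\label{th:whole}
Let $n\ge1$, $s,\gamma\in(0,1]$ and $\epsilon\in(0,1)$, and fix a ball in $\R^{n+1}$. There is $\sigma>0$ with the following property. Let $\eta$ be smooth and supported in that ball, with $0\le\eta\le1$. Suppose that $p\in\X^2$, $g\in H^\epsilon(\R^{n+1})$ and
\[
 Bp=\eta z-g,\qquad|z|\le1,\qquad zp=-|p|\qquad\text{a.e. in }\R^{n+1}.
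\]
Then $\|\eta z\|_{H^\sigma(\R^{n+1})}\lesssim M:=1+\|\eta\|_{C^2}+\|g\|_{H^\epsilon}+\|p\|$, where the hidden constant does not depend on $\eta$, $z$, $p$ or $g$.
\end{theorem}

In \S\S\ref{sub:linear}--\ref{sub:decay} we assume that $\gamma=1$ and $n\ge7$, so that $B=-\partial_t^2+(-\Delta)^{2s}$. Both restrictions are removed in \S\ref{sub:proofwhole}.

\subsection{Linear estimates}
\label{sub:linear}
We use the dilations $r\circ Y=(r^{1/s}x,r^2t)$ and the metric given by $|Y|=\max\{|x|^s,|t|^{1/2}\}$. Its balls $U_r(Y)$ have measure proportional to $r^D$, where $D=n/s+2>8$. We write $U_r=U_r(0)$. The operator $B$ is homogeneous of order four. For a kernel $k$ we set $k_r(Y)=r^{-D}k(r^{-1}\circ Y)$. Let $\Phi$ be the multiple of $(1+|Y|)^{-D-1}$ with integral one, and put
\[
 \|w\|_*=\int\Phi|w| .
\]

Let $\mathcal P(x,r)$ be the kernel of $e^{-r(-\Delta)^s}$. It is positive for $r>0$, is smooth on $\{r\ge0\}\setminus\{(0,0)\}$, and vanishes for $r=0$, $x\ne0$. The fundamental solution of $B$ is
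\[
 G(x,t)=\frac12\int_{|t|}^\infty\mathcal P(x,r)\diff r>0 .
\]
Away from the origin, $\partial_tG=-\frac12\mathrm{sign}(t)\mathcal P(x,|t|)$ and $\partial_t^2G$ are continuous, and $\partial_t^3G$ is locally bounded. By homogeneity,
\begin{equation}
\label{G}
 |\partial_x^\alpha\partial_t^jG(Y)|\le C_\alpha|Y|^{4-D-|\alpha|/s-2j},\qquad j\le3 .
\end{equation}
Since $D>8$, we have $G\in L^1(U_1)\cap L^2(\R^{n+1}\setminus U_1)$ and $1/b\in L^2_{\mathrm{loc}}$. Thus $p=G*Bp$ for $p\in\X^2$, and $G*w\in\X^2$ for compactly supported $w\in L^2$. Finally, if $w\in\X^2$ vanishes on a ball, then on that ball
\begin{equation}
\label{off}
 Bw(x,t)=c_{n,s}\int_{\R^n}|x-x'|^{-n-4s}w(x',t)\diff x',
\end{equation}
where $c_{n,s}=0$ if $2s$ is an integer.

Fix $\psi\in C_0^\infty(U_3)$ and $\chi\in C_0^\infty(U_6)$ with values in $[0,1]$, such that $\psi=1$ on $U_2$ and $\chi=1$ on $U_5$.

\begin{lemma}[local structure]
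\label{le:linear}
Let $p\in\X^2$ and let $Bp+w$ be constant. Set $g=G*(\chi w)$ and $M=\|w\|_*+\|p\|_{L^1(U_3)}$.
\begin{enumerate}[\rm(a)]
\item On $U_4$ we have $p+g=\pi+R$. Here $\pi$ is a polynomial of degree at most $4$ in $x$ and $2$ in $t$, and $|\partial_x^\alpha\partial_t^jR|\le C_\alpha\|w\|_*$ for all $\alpha$ and all $j\le3$.
\item $\|B(\psi p)+w\|_{W^{1,\infty}(U_1)}\lesssim M$.
\item $\|\psi p\|_{\X^1}\lesssim M+(g,\chi w)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Bp+w=c_0$ and $P=p+g=G*(c_0-(1-\chi)w)$. Let $\partial=\partial_x^\alpha\partial_t^j$, with $j\le3$ and either $j=3$ or $|\alpha|\ge5$. By \eqref{G}, $|\partial G|\lesssim\Phi$ outside $U_1$. On $U_4$,
\[
 \partial P=c_0\big(G*\partial\chi+\partial G*(1-\chi)\big)-\partial G*((1-\chi)w).
\]
The coefficient of $c_0$ does not change when $\chi$ is replaced by $\chi(r^{-1}\circ\cdot)$, $r\ge1$, and it tends to zero as $r\to\infty$. It therefore vanishes, and $|\partial P|\lesssim\|w\|_*$. Taylor expansion, first in $t$ and then in $x$, gives (a).

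Since $\|g\|_{L^1(U_4)}\lesssim\|w\|_*$, we have $\|\pi\|_{L^1(U_3)}\lesssim M$. So every derivative $\partial_x^\alpha\partial_t^j(\psi P)$ with $j\le3$ is bounded by $C_\alpha M$, and $\|B(\psi P)\|_{W^{1,\infty}}+\|\psi P\|_{\X^1}\lesssim M$. On $U_1$,
\[
 B(\psi p)+w=B(\psi P)+B((1-\psi)g).
\]
From $G(x,t)\lesssim|x|^{2s-n}$ and $\|\partial_tG(\cdot,t)\|_{L^1(\R^n)}=1/2$ we see that the integrals of $|g(\cdot,t)|$ and $|\partial_tg(\cdot,t)|$ over any unit ball of $\R^n$ are at most $C\|\chi w\|_{L^1}$. Now (b) follows from \eqref{off}.

For (c) we use \eqref{comm} and $\|g\|_{\X^1}\lesssim\|B^{1/2}g\|+\|\chi w\|_{L^1}$, which holds because $1/b\in L^2_{\mathrm{loc}}$.
\end{proof}

\subsection{Dead cores}

\begin{lemma}[small solutions vanish]
\label{le:degiorgi}
There is $\varepsilon_0>0$ such that, if $q\in\X^2$, $qBq\le-|q|$ in $U_1$ and $\|q\|_{\X^{3/4}}\le\varepsilon_0$, then $q=0$ in $U_{1/2}$.
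\end{lemma}
\begin{proof}
For $k\ge1$ let $r_k=1/2+2^{-k}$. Let $\eta_k\in C_0^\infty(U_{r_k})$ be cutoff functions with values in $[0,1]$, equal to one on $U_{r_{k+1}}$, whose derivatives of order $l$ are $O(2^{kl})$. Set $q_0=q$, $q_k=\eta_kq$ and $a_k=\|q_k\|_{\X^{3/4}}$. Below, $\Lambda>1$ depends only on $n$ and $s$ and is enlarged finitely many times.

The function $q_i-q_{i+1}$ vanishes on $U_{r_{i+2}}$, and $\X^{3/4}\hookrightarrow L^\infty(\R;L^2(\R^n))$. Applying \eqref{off} for $i\le k-3$, we find for $k\ge2$ that
\begin{equation}
\label{tail}
 |B(q-q_{k-2})|\le\sum_{i=0}^{k-2}\Lambda^{i+1}a_i\qquad\text{in }U_{r_k}.
\end{equation}
Suppose that this sum is at most $1/2$. Multiply $qBq\le-|q|$ by $\eta_k^2$ and integrate. Since $q_k=\eta_kq_{k-2}$, \eqref{comm} gives
\[
 \frac12\int\eta_k^2|q|+\|B^{1/2}q_k\|^2\le([B,\eta_k]q_{k-2},q_k)\le\Lambda^ka_{k-2}^2 .
\]
Hence $\|q_{k+1}\|_{L^1}+\|q_{k+1}\|_{\X^1}^2\le\Lambda^ka_{k-2}^2$. Splitting into low and high frequencies yields the Nash inequality
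\begin{equation}
\label{nash}
 \|w\|_{\X^{3/4}}\lesssim\|w\|_{L^1}^\kappa\|w\|_{\X^1}^{1-\kappa}
\end{equation}
for some $\kappa\in(0,1)$. Therefore $a_{k+1}\le\Lambda^ka_{k-2}^{1+\kappa}$.

Let $K=\max\{2\Lambda,\Lambda^{1/\kappa}\}$, and choose $\varepsilon_1$ with $4\Lambda\varepsilon_1\le1$ and $\varepsilon_1^\kappa K^{3+2\kappa}\le1$. If $\varepsilon_0$ is small, then $a_i\le\varepsilon_1K^{-i}$ for $i\le2$. If this holds for all $i\le k$, the sum in \eqref{tail} is at most $1/2$, and the recursion gives it for $i=k+1$. Thus $a_k\to0$.
\end{proof}

In the next lemma $w_j$ will be the normalized distance from the control to one of its bounds. No upper bound on $w_j$ is available, and the positivity of $G$ takes its place.

\begin{lemma}[weak flatness gives a dead core]
\label{le:core}
Let $p_j\in\X^2$ and let $Bp_j+w_j$ be constant for each $j$. Assume that $\|w_j\|_*$ is bounded, that $w_j\to1$ in distributions, and that
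\[
 w_j\ge0,\qquad(w_j-1)p_j\ge\tfrac12|p_j|\qquad\text{in }U_{R_j},\quad R_j\to\infty .
\]
Then $p_j=0$ in $U_{1/2}$ for all large $j$.
\end{lemma}
\begin{proof}
Being nonnegative, $w_j$ converges to $1$ locally in the sense of measures. Let $g_j=G*(\chi w_j)$. The kernels $\min\{G,k\}$ are continuous and increase to $G$ in $L^1_{\mathrm{loc}}$. Hence $g_j\to G*\chi$ in $L^1(U_4)$ and $\liminf\int\psi w_jg_j\ge\int\psi\,(G*\chi)$. It follows that
\begin{equation}
\label{lsc}
 \liminf_{j\to\infty}\int\psi(w_j-1)g_j\ge0 .
\end{equation}
Let $\pi_j$ be the polynomial of Lemma~\ref{le:linear}(a), and let $M_j=1+\int\psi|\pi_j|$. The functions $(p_j+g_j)/M_j$ are bounded in $W^{1,\infty}(U_4)$, so they are precompact in $C(\bar U_4)$. Consequently
\[
 \frac12\int\psi|p_j|+\int\psi(w_j-1)g_j\le\int\psi(w_j-1)(p_j+g_j)=o(M_j).
\]
On the other hand, $M_j\le C+\int\psi|p_j|$. With \eqref{lsc} we conclude that $M_j$ is bounded, that $\int\psi|p_j|\to0$, and that $\int\psi w_jg_j$ is bounded.

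The hypotheses are invariant under a fixed dilation. Therefore $\|p_j\|_{L^1(U_6)}\to0$, and $(g_j,\chi w_j)$ is bounded. By Lemma~\ref{le:linear}(c) and \eqref{nash}, $q_j=\psi p_j$ tends to zero in $\X^{3/4}$. By Lemma~\ref{le:linear}(b), the functions $Bq_j+w_j-1$ are bounded in $W^{1,\infty}(U_1)$. They tend to zero in distributions, hence uniformly on $U_1$. For large $j$ we obtain $q_jBq_j\le-|q_j|/4$ in $U_1$, and Lemma~\ref{le:degiorgi} applies to $4q_j$.
\end{proof}

\subsection{Decay across scales}
\label{sub:decay}
We call $(p,z)$ a \emph{solution in $U$} if $p\in\X^2$, the function $z-Bp$ is constant on $\R^{n+1}$, and
\[
 |z|\le1,\qquad zp=-|p|\qquad\text{a.e. in }U .
\]
This notion is preserved by translations, by a change of sign, and by the scaling $(p,z)\mapsto(r^{-4}p(r\circ\cdot),z(r\circ\cdot))$. Define
\[
 \Theta_r(Y)=\min_\pm(\Phi_r*|1\pm z|)(Y),\qquad
 F_r(Y)=\begin{cases}0&\text{if }p=0\text{ a.e. in }U_r(Y),\\ \Theta_r(Y)^{1/2}&\text{otherwise.}\end{cases}
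\]

\begin{lemma}[decay]
\label{le:decay}
There is $\lambda\in(0,1/2)$ such that every solution in $U_1$ satisfies $\fint_{U_{1/2}}F_\lambda\le\frac12F_1(0)$.
\end{lemma}
\begin{proof}
Suppose that the inequality fails for solutions $(p_j,z_j)$ and numbers $\lambda_j\to0$.

\step{1} The left hand side is then positive. So $p_j$ does not vanish identically in $U_1$, and $\theta_j=\Theta_1(0)=F_1(0)^2$ is positive. After a change of sign, $\theta_j=\|1-z_j\|_*$. Let $w_j^\pm=(1\mp z_j)/\theta_j$. These functions are nonnegative in $U_1$, their sum is $2/\theta_j$, and $\|w_j^+\|_*=1$. The functions $f_j=\theta_j^{-1/2}F_{\lambda_j}$ satisfy
\[
 \fint_{U_{1/2}}f_j>\frac12,\qquad f_j^2\le\Phi_{\lambda_j}*|w_j^\pm| .
\]
Along a subsequence, $2/\theta_j\to\Lambda\in[0,\infty]$, $w_j^+$ converges to a measure $\nu\ge0$ in $U_1$, and $f_j\rightharpoonup f$ in $L^2(U_{1/2})$. Outside any fixed ball $\Phi_r\lesssim r\Phi$, so $\Phi_{\lambda_j}*|w_j^+|$ also converges to $\nu$ in $U_1$. If $\Lambda<\infty$, then likewise $\Phi_{\lambda_j}*|w_j^-|\to\Lambda-\nu$. Let $\delta$ be the density of the absolutely continuous part of $\nu$. By weak lower semicontinuity,
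\begin{equation}
\label{fdelta}
 f^2\le\min\{\delta,\Lambda-\delta\}\qquad\text{a.e. in }U_{1/2}.
\end{equation}

\step{2} Let $Y_0\in U_{1/2}$ be such that $\delta_0=\delta(Y_0)\in(0,\Lambda)$ and $|\nu-\delta_0|(U_r(Y_0))=o(r^D)$. We claim that, for all large $j$, the function $p_j$ vanishes on a fixed neighborhood of $Y_0$. We may assume that $\delta_0\le\Lambda/2$. Otherwise $\Lambda<\infty$, and we argue with $-p_j$ and $w_j^-$.

If the claim is false, then for each $i$ there are arbitrarily large $j=j(i)$ such that $p_j$ does not vanish identically in $U_{1/(2i)}(Y_0)$. Set
\[
 \tilde w_i(Y)=\frac{w_j^+(Y_0+i^{-1}\circ Y)}{\delta_0},\qquad
 \tilde p_i(Y)=\frac{i^4p_j(Y_0+i^{-1}\circ Y)}{\theta_j\delta_0}.
\]
Then $B\tilde p_i+\tilde w_i$ is constant. For $r\le1$,
\[
 \limsup_{j\to\infty}(\Phi_r*|w_j^+|)(Y_0)\lesssim1+\sup_{\rho\le1/4}\rho^{-D}\nu(U_\rho(Y_0))<\infty .
\]
So, if $j(i)$ grows fast enough, $\|\tilde w_i\|_*$ is bounded and $\tilde w_i\to1$ in distributions. In $U_{i/2}$ we have $\tilde w_i\ge0$. Moreover $\tilde w_i=0$ where $\tilde p_i<0$, and $\tilde w_i=2/(\theta_j\delta_0)\ge3/2$ where $\tilde p_i>0$. Lemma~\ref{le:core} gives $\tilde p_i=0$ in $U_{1/2}$ for large $i$, a contradiction.

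\step{3} Lebesgue measure is doubling for our metric. By the differentiation theorem for measures, step 2 applies to almost every point of $\{0<\delta<\Lambda\}\cap U_{1/2}$. Near each such point $f_j=0$ for large $j$, so $f=0$ a.e. on this set. By \eqref{fdelta}, $f=0$ a.e. in $U_{1/2}$. This contradicts $\fint f_j>1/2$.
\end{proof}

Fix a mollifier $0\le\varphi\in C_0^\infty(U_1)$ with integral one.

\begin{proposition}[regularity for constant data]
\label{pr:model}
There is $\sigma_0>0$ such that every solution in $U_1$ satisfies
\[
 \|z-\varphi_r*z\|_{L^1(U_{1/4})}\lesssim r^{\sigma_0}(1+\|z\|_*),\qquad0<r\le1/2 .
\]
\end{proposition}
\begin{proof}
Let $M=1+\|z\|_*$. Since $|z|\le1$ in $U_1$, we have $\Phi_r*(1+|z|)\lesssim M$ in $U_{3/4}$ for $r\le1$. Put $r_k=\lambda^k/8$ and $V_k=U_{1/2+2r_k}$. By Lemma~\ref{le:decay} and scaling,
\[
 \fint_{U_{r_k/2}(Y)}F_{r_{k+1}}\le\frac12F_{r_k}(Y),\qquad Y\in V_k .
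\]
Balls of radius $r_k/2$ centered in $V_{k+1}$ lie in $V_k$. Integration over $V_k$ therefore gives $\int_{V_{k+1}}F_{r_{k+1}}\le\frac12\int_{V_k}F_{r_k}$, and so $\int_{U_{1/2}}F_{r_k}\lesssim2^{-k}M$.

Let $|Z|\le r_k/6$. For $Y\in U_{1/2}$, let $O(Y)$ be the mean of $|z(\cdot+Z)-z|$ over $U_{r_k/6}(Y)$. We always have $O\lesssim\min\{1,\Theta_{r_k}\}\le\Theta_{r_k}^{1/2}$. If $p=0$ in $U_{r_k}(Y)$, we rescale this ball to $U_3$ and apply Lemma~\ref{le:linear}(b) with $w=-z$. This gives $O(Y)\lesssim M|Z|/r_k$. In either case $O\lesssim F_{r_k}+M|Z|/r_k$, whence
\[
 \|z(\cdot+Z)-z\|_{L^1(U_{1/4})}\lesssim M(2^{-k}+|Z|/r_k).
\]
For small $|Z|$ choose $k$ with $r_k$ comparable to $|Z|^{1/2}$, and average in $Z$. For $r$ bounded away from zero the assertion is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{th:whole}}
\label{sub:proofwhole}
We proceed in three steps.

\step{1} \emph{The case $\gamma=1$, $n\ge7$.} We compare with a solution for frozen data. Let $U=U_\rho(Y_0)$ with $\rho\le1$, let $\eta_0=\eta(Y_0)$, and let $\bar g$ be the mean of $g$ over $U$. Put
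\[
 e=\one_U\big((\eta-\eta_0)z-g+\bar g\big),\qquad z^0=Bp+\bar g-e .
\]
Then $z^0=\eta_0z$ in $U$, and $z^0=\eta z-g+\bar g$ elsewhere. Rescale $U$ to $U_1$, keeping the names of the functions. Among all $k$ that vanish outside $U_1$ and satisfy $|z^0+k|\le\eta_0$ in $U_1$, take a minimizer of the convex functional $\frac12(G*(k-e),k-e)+(p,k)$. Set
\[
 p'=p+G*(k-e)\in\X^2,\qquad z'=z^0+k=Bp'+\bar g .
\]
Optimality means that $z'p'=-\eta_0|p'|$ in $U_1$. Since also $z^0p=-\eta_0|p|$ there, we have $(p',k)\le0\le(p,k)$. Thus $(G*(k-e),k)\le0$, and
\[
 \|B^{-1/2}k\|\le\|B^{-1/2}e\|\lesssim\|e\| .
\]
Let $\Psi=\varphi-\varphi_{1/2}$. By Plancherel's theorem, $\|\Psi_r*k\|\lesssim r^{-2}\|e\|$. If $\eta_0>0$, Proposition~\ref{pr:model} applies to $(p'/\eta_0,z'/\eta_0)$. If $\eta_0=0$, then $z'=0$ in $U_1$. We have $\eta z=z'-k+(\eta-\eta_0)z$ in $U_1$. Returning to the original variables, we obtain for $r\le1/2$
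\begin{multline*}
 \fint_{U_{\rho/4}(Y_0)}|\Psi_{r\rho}*(\eta z)|\lesssim r^{\sigma_0}\big(1+(\Phi_\rho*|g|)(Y_0)\big)\\
 +r^{-2}\Big(\rho\|\nabla\eta\|_{L^\infty}+\Big(\fint_U|g-\bar g|^2\Big)^{1/2}\Big).
\end{multline*}
The left hand side vanishes for $Y_0$ outside a fixed bounded set, and the Euclidean diameter of $U$ is $O(\rho)$. Integration in $Y_0$ gives
\[
 \|\Psi_{r\rho}*(\eta z)\|_{L^1}\lesssim M(r^{\sigma_0}+r^{-2}\rho^\epsilon).
\]
Take $r=\rho^{\epsilon/3}$ and sum over dyadic values of $r\rho$. This yields $\|\eta z-\varphi_\ell*(\eta z)\|_{L^1}\lesssim M\ell^{\sigma_1}$ for some $\sigma_1>0$ and all small $\ell$. As $|\eta z|\le1$, the square of the $L^2$ norm obeys the same bound. Since $|\hat\varphi_\ell|\le1/2$ for $|\zeta|\ge C\ell^{-\max\{2,1/s\}}$, the assertion follows.

\step{2} \emph{The case $\gamma=1$, $n\ge1$, and the stationary problem.} Introduce six new space variables $x''$. Multiply $p$, $\eta$ and $g$ by a fixed nonzero cutoff function $\vartheta(x'')$ with values in $[0,1]$. Since
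\[
 0\le(|\xi|^2+|\xi''|^2)^{2s}-|\xi|^{4s}\lesssim(1+|\xi''|)^4(1+|\xi|)^{2s},
\]
the equation holds in the larger space up to a term whose norm in $\X^1$ is at most $C\|p\|_{\X^2}\lesssim M$. We add this term to $g$ and apply step 1, decreasing $\epsilon$ if necessary. With a cutoff function $\vartheta(x'',t)$, the same argument proves the statement of the theorem for the stationary equation $(-\Delta)^{2s}p=\eta z-g$ in $\R^n$.

\step{3} \emph{The case $\gamma<1$.} We show that the time derivatives can be treated as data. We may assume that $\beta=\gamma+\epsilon<1$. Let $\Delta_hw=w(\cdot+h)-2w+w(\cdot-h)$, with shifts in $t$. From $|z|\le1$ and $zp=-|p|$ we get $-(\eta z,\Delta_hp)\le(\eta,\Delta_h|p|)=(\Delta_h\eta,|p|)$. Test the equation with $-\Delta_hp$ and use $b\ge|\omega|^{2\gamma}$ to obtain
\[
 \int(1-\cos h\omega)\,b|\hat p|^2\lesssim M^2\min\{h^2,1\}+\int(1-\cos h\omega)|\omega|^{-2\gamma}|\hat g|^2 .
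\]
Integration against $h^{-1-2\beta}\diff h$ gives
\begin{equation}
\label{timegain}
 \||\omega|^\beta b^{1/2}\hat p\|\lesssim M .
\end{equation}
Now $0\le b-|\xi|^{4s}\lesssim|\omega|^\gamma b^{1/2}$, and $|\omega|^\gamma\varrho^\theta\le|\omega|^\beta+\varrho$ for $\theta=1-\gamma/\beta$. Hence $g_1=Bp-(-\Delta)^{2s}p$ satisfies $\|g_1\|_{\X^\theta}\lesssim M$.

For almost every $t$ we have $(-\Delta)^{2s}p=\eta z-g-g_1$ in $\R^n$. Apply step 2, square, and integrate over the time support of $\eta$. This bounds $\eta z$ in $L^2(\R;H^{\sigma_2}(\R^n))$ by $CM$, for some $\sigma_2\in(0,\epsilon]$. Thus $\||\xi|^{\sigma_2}b\hat p\|\lesssim M$. For small $\sigma$, Young's inequality gives $|\zeta|^\sigma b^{1/2}\lesssim1+|\omega|^\beta+|\xi|^{2s+\sigma_2}$. With \eqref{timegain} we conclude that $\|Bp\|_{H^\sigma}\lesssim M$, and $\eta z=Bp+g$. \qquad\endproof

\section{Regularity of the optimal control: all orders}
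\label{sec:all}

\begin{theorem}[regularity of $\oz_\mu$: $s,\gamma\le1$]
\label{th:all}
Let $s,\gamma\in(0,1]$ and assume \eqref{D2}. There is $\sigma=\sigma(n,s,\gamma,\epsilon)\in(0,1/2)$ such that, for $0\le\mu\le1$,
\[
 \|\oz_\mu\|_{H^\sigma(Q)}\lesssim1,\qquad\|\oz_\mu-\oz_0\|\lesssim\mu^\sigma,\qquad\|\ou_\mu-\ou_0\|\lesssim\mu^{1/2+\sigma}.
\]
\end{theorem}
\begin{proof}
The exponents $\epsilon$ and $\sigma$ will be decreased several times. In steps 1--3 we take $\mu=0$ and write $z,u,p$ for the optimal variables, extended by zero outside $Q$. After moving a constant into $\fsf$ and scaling, we may assume there that $[\asf,\bsf]=[-1,1]$. Then $zp=-|p|$.

\step{1} The functions $e_k$ in \eqref{free} are monotone and uniformly bounded, so they are bounded in $H^\epsilon(0,T)$ for $\epsilon<1/2$. Also $\|e_k\|_{L^2(0,T)}\lesssim\lambda_k^{-s/4}$. For small $\epsilon$ it follows that $u\in H^\epsilon(Q)$. By \eqref{symbol},
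\begin{equation}
\label{preg}
 p\in H^{\gamma+\epsilon}(0,T;L^2(\Omega))\cap L^2(0,T;\HH^{2s+\epsilon}).
\end{equation}

\step{2} Let $d$ be small. We use a fixed finite number of cutoff functions of the form $\eta=\eta_1(x)\eta_2(t)\in C_0^\infty(Q)$, with values in $[0,1]$. They equal one at distance at least $d$ from $\partial Q$, and their derivatives of order $l$ are $O(d^{-l})$. The successor $\tilde\eta$ of $\eta$ equals one on a neighborhood of the support of $\eta$ whose width is comparable to $d$. Every norm in this step and the next is $O(d^{-N})$, for some $N=N(n,s,\gamma)$.

For $w\in L^2(Q)$,
\begin{equation}
\label{loc}
 \calA_0(\eta w)=\eta\calA w+[\calA_0,\eta](\tilde\eta w)+\eta_2R_1w+\eta_1R_2w,
\end{equation}
where $R_1=\eta_1((-\Delta)^s\tilde\eta_1-\calL^s)$, $R_2=\eta_2\partial^\gamma(\tilde\eta_2-1)$, and $(-\Delta)^s$ acts on $\R^n$. The analogous identity holds for $\calA_0^*$. The operator $R_2$ has a smooth kernel, so it maps $L^2(0,T)$ into $H^4(\R)$.

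Likewise $R_1$ maps $L^2(\Omega)$ into $H^4(\R^n)$. Indeed, $R_1=0$ if $s=1$, and otherwise
\[
 R_1w=\frac{\eta_1}{|\Gamma(-s)|}\int_0^\infty V(r)\frac{\mathrm dr}{r^{1+s}},\qquad V(r)=e^{-r\calL}w-e^{r\Delta}(\tilde\eta_1w).
\]
Extended by zero to $r<0$, the function $V$ solves the heat equation in the interior of $\{\tilde\eta_1=1\}\times\R$, and $\|V(r)\|_{L^2(\Omega)}\le2\|w\|$. Interior estimates give $|\partial_x^\alpha V|\lesssim d^{-N}\min\{r,1\}\|w\|$ on the support of $\eta_1$ for $|\alpha|\le4$, as needed.

Finally, by interior elliptic regularity and interpolation, multiplication by $\eta_1$ maps $\HH^r$ into $H^r(\R^n)$ for $0\le r\le4$.

\step{3} Fix a small $\theta\in(0,1/2)$. By steps 1 and 2, the last two terms of \eqref{loc} belong to $\X^\theta$ for $w=u$. In the adjoint identity with $w=p$ they belong to $\X^{1+\theta}$, by \eqref{preg}. In $Q$,
\[
 \calA u=z+\fsf+\frac{t^{-\gamma}}{\Gamma(1-\gamma)}\uin,\qquad\calA^*p=u-\usf_d,
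\]
where the term with $\uin$ is absent if $\gamma=1$. With \eqref{D2} we get
\begin{align*}
 \calA_0(\eta u)-\eta z-[\calA_0,\eta](\tilde\eta u)&\in\X^\theta,\\
 \calA_0^*(\eta p)-\eta u-[\calA_0^*,\eta](\tilde\eta p)&\in\X^{1+\theta}.
\end{align*}
By \eqref{comm}, each passage from $\tilde\eta$ to $\eta$ gains $1/2$ in the scale $\X$. Starting from $L^2$, two passages give $\eta u\in\X^1$, and four more give $\eta p\in\X^2$. After one further passage the commutators lie in $\X^{1/2}$ and $\X^{3/2}$, respectively. Applying $\calA_0$ to the second relation, we arrive at
\[
 B(\eta p)=\eta z-g,\qquad\|g\|_{\X^\theta}\lesssim d^{-N}.
\]
Theorem~\ref{th:whole} yields $\|\eta z\|_{H^\sigma}\lesssim d^{-N}$, while $\|z-\eta z\|\lesssim d^{1/2}$. Hence $\|\hat z\|_{L^2(|\zeta|>R)}\lesssim d^{1/2}+R^{-\sigma}d^{-N}$. We choose $d=R^{-\sigma/(N+1)}$ and conclude that $\oz_0\in H^\sigma(Q)$, with a smaller $\sigma<1/2$.

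\step{4} Cutting off near $\partial Q$ and mollifying, we find $z_r\in C_0^\infty(Q)$ with $\|\oz_0-z_r\|\lesssim r^\sigma$ and $\|z_r\|_{H^2(Q)}\lesssim r^{-2}$. Then $z_r=\bS^*w_r$, where $w_r=(\calA^*z_r)|_Q$ and $\|w_r\|\lesssim r^{-2}$. The right hand side of \eqref{tikh} is thus at most $C\mu(r^\sigma\|\oz_\mu-\oz_0\|+r^{-2}\|\ou_\mu-\ou_0\|)$. With $r=\mu^{1/(4+2\sigma)}$,
\[
 \|\ou_\mu-\ou_0\|^2+\mu\|\oz_\mu-\oz_0\|^2\lesssim\mu r^{2\sigma}+\mu^2r^{-4}\lesssim\mu^{1+\sigma/(2+\sigma)} .
\]
This gives the two rates. We may assume that $\sigma\le\min\{\gamma,2s\}$. Then $\op_\mu$ is bounded in $H^\sigma(Q)$, and \eqref{proj} gives $\|\oz_\mu-\oz_0\|_{H^\sigma(Q)}\lesssim1/\mu$. Interpolation with the rate in $L^2(Q)$ bounds $\oz_\mu-\oz_0$ in a Sobolev space of smaller positive order, uniformly in $\mu$.
\end{proof}

\section{Approximation of the fractional control problem}
\label{sec:approx}

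Let $\tilde\bS$ be a linear operator on $L^2(Q)$, and suppose that
\[
 \|\bS-\tilde\bS\|_{L^2(Q)\to L^2(Q)}+\|\vsf_d-\tilde\vsf_d\|\le\varepsilon,\qquad0<\varepsilon\le1 .
\]
For $\nu>0$, let $\tilde\zsf_\nu$ minimize $\tilde j(\zsf)=\frac12\|\tilde\bS\zsf-\tilde\vsf_d\|^2+\frac\nu2\|\zsf\|^2$ over $\Zad$. This setting covers noisy targets. It also covers schemes with piecewise constant controls, such as that of \cite{AOS}. There $\tilde\bS$ is the discrete solution operator composed with the $L^2$ projection onto piecewise constants, and $\tilde\zsf_\nu$ is automatically piecewise constant.

\begin{corollary}[error estimate uniform in $\mu$]
Let $\sigma=1/2$ in the setting of Theorem~\ref{th:source}, or let $\sigma$ be as in Theorem~\ref{th:all} under \eqref{D2}. For $0\le\mu\le1$ and $\nu=\max\{\mu,\varepsilon^{2/3}\}$,
\[
 \|\oz_\mu-\tilde\zsf_\nu\|\lesssim\varepsilon^{2\sigma/3},
\]
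with a hidden constant independent of $\mu$ and $\varepsilon$.
\end{corollary}
\begin{proof}
Let $j$ be the exact reduced cost with parameter $\nu$. The two variational inequalities and the strong convexity of $\tilde j$ give
\[
 \nu\|\oz_\nu-\tilde\zsf_\nu\|\le\|j'(\oz_\nu)-\tilde j'(\oz_\nu)\|\lesssim\varepsilon .
\]
Hence $\|\oz_\nu-\tilde\zsf_\nu\|\lesssim\varepsilon^{1/3}$. If $\nu\ne\mu$, then $\mu<\nu=\varepsilon^{2/3}$. In that case Corollary~\ref{co:exact} or Theorem~\ref{th:all} gives $\|\oz_\mu-\oz_\nu\|\le\|\oz_\mu-\oz_0\|+\|\oz_\nu-\oz_0\|\lesssim\varepsilon^{2\sigma/3}$.
\end{proof}

\end{document}
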